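\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\z}{\mathbf z}
\newcommand{\x}{\mathbf x}
\newcommand{\dd}{\mathsf d}
\newcommand{\bz}{\boldsymbol\zeta}
\allowdisplaybreaks

\title{Sharp Risk Bounds for Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reservoir systems trained with a Lipschitz loss on $n$ consecutive observations of a causal Bernoulli shift. At confidence $1-\delta$, the risk bounds of Gonon, Grigoryeva, and Ortega have order $\delta^{-1}\sqrt{\log n/n}$ under geometric decay of the dependence, and $\delta^{-1}n^{-\alpha/(1+2\alpha)}$ under algebraic decay with exponent $\alpha$. For linear reservoirs, echo state networks, and state-affine systems, we obtain the order $\sqrt{\log(e/\delta)/n}$ of independent data in the first case. In the second case, for $\alpha\neq1$, we obtain this order plus $(n^\alpha\delta)^{-1/(1+\alpha)}$. For bounded data these orders are optimal. The main tool is a contraction principle for Bernoulli shifts. For linear, state-affine, and smooth echo state reservoirs it gives constants independent of the state and input dimensions, at the cost of a factor $\log\log n$ when $\alpha<1$. We also determine the exact order of the error when only a bound on the Rademacher complexity is assumed.
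\end{abstract}

\section{Introduction}

Reservoir computing learns a relation between two time series by driving a state-space system with the input and fitting a simple readout to its states \citep{Maass,Jaeger}. The learner usually sees a single trajectory. The observations are therefore dependent, and in many standard models they are not even mixing.

\citet{GGO} developed a learning theory for this situation. They model the data as causal Bernoulli shifts, measure dependence by an $L^1$ coupling coefficient $\theta(\tau)$, and assume that the Rademacher complexity of the hypothesis class on $k$ independent inputs is $O(k^{-1/2})$. Their main theorem bounds the largest gap between risk and empirical risk, with probability $1-\delta$, by a multiple of
\begin{equation}\label{old}
\frac1\delta\sqrt{\frac{\log n}{n}}\quad\text{if }\theta(\tau)=O(\lambda^\tau),
\qquad\qquad
\frac1\delta\,n^{-\frac{\alpha}{1+2\alpha}}\quad\text{if }\theta(\tau)=O(\tau^{-\alpha}).
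\end{equation}
For Lipschitz shifts with geometric weights and bounded innovations they obtain $\sqrt{\log(n/\delta)/n}$. The hypothesis class enters these bounds through norm constraints, with no count of parameters. The proofs use blocking \citep{Yu}, which divides the sample size by the block length, so none of the bounds reaches the rate $n^{-1/2}$.

Faster rates are known under other hypotheses. \citet{PR} obtain $n^{-1/2}$ from summable physical dependence coefficients and a bracketing integral, which covers finite-dimensional classes under geometric decay and moment conditions. Under $\beta$-mixing with exponent $\alpha\ne1$, \citet{DM} obtain $n^{-1/2}+n^{-\alpha/(1+\alpha)}$ for classes with small bracketing entropy, and \citet{ABG} prove generic chaining bounds with a reduced sample size. PAC-Bayesian bounds for weakly dependent series go back to \citet{AW}; \citet{Eringis} prove bounds of order $n^{-1/2}$ for stable recurrent networks when the data are generated by a stable system with bounded innovations. Entropy integrals, however, grow with the dimension already for linear functionals on a Euclidean ball, and PAC-Bayesian bounds concern averages over a posterior. The general contraction inequality for sequential Rademacher complexity \citep{RST} loses a power of $\log n$, which \citet{BDR} remove for sufficiently simple classes.

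The main contribution of this paper is \emph{a contraction principle for Bernoulli shifts, which yields dimension-free risk bounds of order $n^{-1/2}$ for arbitrary Lipschitz losses as soon as $\theta(\tau)=O(\tau^{-\alpha})$ with $\alpha>1$}. It requires neither mixing nor entropy bounds. We are not aware of an earlier result of this kind, even for linear predictors under geometric decay of $\theta$. We combine it with a deviation inequality that replaces the factor $1/\delta$ in \eqref{old} by an additive term of optimal order. Our complexity hypothesis concerns the increments of the functionals in the class. Some change of hypothesis is unavoidable, since we prove that the dependence on $n$ in \eqref{old} is optimal under the Rademacher hypothesis alone.

The proof of the contraction principle has two new steps. In each layer of a martingale decomposition we give the recent innovations the same values at all times, which places all observations near one common point. We then compare the resulting martingale with sums of independent vectors, removing its dependence on the past one scale at a time. This comparison uses the extension formula of \citet{McShane} and the replacement of one summand at a time from \citet{LT} and \citet{Maurer}. Dyadic decompositions and approximation by finitely many innovations are established tools \citep{PU,LXW}. Our deviation inequality has predecessors for sums \citep{DP}, for Young towers and Markov chains \citep{CG,DG}, and for contracting chains with infinite memory \citep{AD}.

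\medskip
The rest of the paper has four parts:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and the reservoir families.
\item Section~\ref{sec:problem} states the learning problem and the assumptions.
\item Section~\ref{sec:main} contains the bounds in expectation, the complexity estimates, the main theorem, and the lower bounds.
\item Section~\ref{sec:app} contains the proofs.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The variables $\varepsilon_i$ and $\gamma_i$ are independent random signs and standard Gaussians, independent of everything else. The letter $C$ denotes a constant that may change from line to line.

A \emph{block of level} $j\in\N$ is a set $I=\{i2^j+1,\dots,(i+1)2^j\}$ with $i\in\N$. Let $p_j(t)\in[2^j]$ be the position of $t$ in its block of level $j$, and let $p_{-1}(t)=0$. For a block $I$ of level $j$ put
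\[
I^+=\{t\in I: p_j(t)\ne p_{j-1}(t)\}.
\]
If $j=0$, then $I^+=I$. Otherwise $I^+$ is the second half of $I$, on which $p_{j-1}$ runs through $[2^{j-1}]$. In both cases the values of $p_{j-1}$ on $I^+$ are distinct and smaller than $2^j$.

\subsection{Reservoir systems and their functionals}

Let $0\in D_d\subset\R^d$. A reservoir system $\x_t=F(\x_{t-1},\z_t)\in\R^N$ with readout $h:\R^N\to\R^m$ assigns the output $H(\z)=h(\x_0)$ to an input history $\z=(\z_{-j})_{j\in\N}$ with entries in $D_d$. We consider a class $\cH$ of measurable functionals of this kind. We assume that $\cH$ has a countable subclass whose pointwise sequential limits include all of $\cH$, so that the suprema below are measurable.

\begin{assumption}\label{A:memory}
There are $K\ge1$ and $r\in(0,1)$ such that, for all $H\in\cH$, all $\z,\z'$, and all $i\in\N$,
\[
\|H(\z)\|\le K,\qquad
\|H(\z)-H(\z')\|\le K\Big(r^i+\sum_{j<i}r^j\|\z_{-j}-\z'_{-j}\|\Big).
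\]
\end{assumption}

Suppose that, for some norm on $\R^N$ and uniformly over the class, the states and $h(0)$ are bounded, $F$ is an $r$-contraction in the state and Lipschitz in the input, and $h$ is Lipschitz. Iterating the state equation $i$ times then gives Assumption~\ref{A:memory}. For the Euclidean norm these are the standing hypotheses of \citet{GGO}.

\subsection{Families of reservoir systems}\label{sec:families}

In the following families the readouts are $h(\x)=\mathbf W\x+\mathbf a$ with $\|\mathbf W\|,\|\mathbf a\|\le L_h$. The constants $\lambda_A\in(0,1)$ and $\lambda_C,\lambda_\zeta<\infty$ are fixed. We call the inputs bounded if $D_d$ lies in the ball of radius $M$.

\paragraph{Linear reservoirs (LRC).} Here $F(\x,z)=\mathbf A\x+\mathbf Cz+\bz$ with $\|\mathbf A\|\le\lambda_A$, $\|\mathbf C\|\le\lambda_C$, $\|\bz\|\le\lambda_\zeta$, and the inputs are bounded.

\paragraph{Echo state networks (ESN).} Here $F(\x,z)=\sigma(\mathbf A\x+\mathbf Cz+\bz)$, where $\sigma$ is $L_\sigma$-Lipschitz and acts componentwise. Either $\sigma$ or the inputs are bounded. The family is \emph{row-constrained} if, as in \citet{GGO},
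\[
L_\sigma\sum_{l=1}^N\sup\|\mathbf A_{l,\cdot}\|_\infty\le\lambda_A,\qquad
L_\sigma\sum_{l=1}^N\sup\|\mathbf C_{l,\cdot}\|\le\lambda_C,\qquad
L_\sigma\sum_{l=1}^N\sup|\zeta_l|\le\lambda_\zeta,
\]
with suprema over the family. Then $F$ contracts the $\ell^1$ norm. The family is \emph{spectrally constrained} if $L_\sigma\|\mathbf A\|\le\lambda_A$, $\|\mathbf C\|\le\lambda_C$, and $\|\bz\|\le\lambda_\zeta$.

\paragraph{State-affine systems (SAS).} Here $F(\x,z)=p(z)\x+q(z)$ and $M=1$. The polynomials $p$ and $q$ use a fixed finite set $\mathcal I$ of monomials. Their matrix and vector coefficients have norms at most $\lambda_A/|\mathcal I|$ and $\lambda_C/|\mathcal I|$, respectively.

\section{The learning problem for reservoir systems}\label{sec:problem}

\paragraph{Input and target processes.} Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ with values in a measurable space $\mathsf E$. Write $\xi_{\le t}=(\xi_t,\xi_{t-1},\dots)\in\mathsf E^\N$, and call the coordinates of $\mathsf E^\N$ \emph{lags}. The data are causal Bernoulli shifts
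\[
Z_t=G^z(\xi_{\le t})\in D_d,\qquad Y_t=G^y(\xi_{\le t})\in\R^m,
\]
with measurable $G^z,G^y$ and finite first moments. Let $\xi^{[\tau]}$ be obtained from $\xi_{\le0}$ by replacing all lags $\ge\tau$ with independent copies, and set
\[
\theta(\tau)=\E\|Z_0-G^z(\xi^{[\tau]})\|+\E\|Y_0-G^y(\xi^{[\tau]})\|,\qquad\tau\ge1.
\]
We use the two decay conditions of \citet{GGO}.

\begin{assumption}\label{A:geo}
$\theta(\tau)\le C_\theta\lambda^\tau$ for some $\lambda\in(0,1)$.
\end{assumption}

\begin{assumption}\label{A:alg}
$\theta(\tau)\le C_\theta\tau^{-\alpha}$ for some $\alpha>0$.
\end{assumption}

\paragraph{Loss and risk.} The loss is $L(\hat y,y)=\sum_{o=1}^m f_o(\hat y_o-y_o)$, where each $f_o$ is $L_L$-Lipschitz. No convexity or smoothness is assumed. The risk and the empirical risk are
\[
R(H)=\E L(H(\dots,Z_{-1},Z_0),Y_0),\qquad
\widehat R_n(H)=\frac1n\sum_{t=1}^nL(H(\dots,0,0,Z_1,\dots,Z_t),Y_t).
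\]
We study
\[
\overline\Delta_n=\sup_{H\in\cH}|\widehat R_n(H)-R(H)|,\qquad
\Delta_n=\sup_{H\in\cH}\big|\widehat R_n(H)-R(H)-\big(\widehat R_n(0)-R(0)\big)\big|.
\]
The term subtracted in $\Delta_n$ involves only the targets and is the same for all hypotheses. Hence every empirical risk minimizer $\widehat H_n$ satisfies
\begin{equation}\label{erm}
R(\widehat H_n)-\inf_{H\in\cH}R(H)\le2\Delta_n .
\end{equation}
We bound $\Delta_n$ for all integrable targets and $\overline\Delta_n$ for bounded targets. For heavy-tailed targets $\overline\Delta_n$ has heavy tails in general, even with independent data.

\paragraph{Complexity of the hypothesis class.} We use three alternative conditions. Since $K$ and $r$ may be increased, we keep the same letters. The first condition is that of \citet{GGO}.

\begin{assumption}\label{A:rad}
For every $k$ and independent copies $\mathbf Z^1,\dots,\mathbf Z^k$ of the input history,
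\[
\E\sup_{H\in\cH}\Big\|\sum_{i=1}^k\varepsilon_iH(\mathbf Z^i)\Big\|\le K\sqrt k.
\]
\end{assumption}

The second asks that increments between nearby inputs have small complexity.

\begin{assumption}\label{A:inc}
For every $k$, all real $c_i$, and all histories $\z^i,\tilde\z^i$,
\[
\E\sup_{H\in\cH}\Big\|\sum_{i=1}^kc_i\gamma_i\big(H(\z^i)-H(\tilde\z^i)\big)\Big\|
\le K\Big(\sum_{i=1}^kc_i^2\sum_{j\in\N}r^j\|\z^i_{-j}-\tilde\z^i_{-j}\|\Big)^{1/2}.
\]
\end{assumption}

The third asks for finitely many parameters.

\begin{assumption}\label{A:par}
$\cH=\{H_w\}$, where $w$ ranges over a subset of the unit ball of $\R^P$, and
\[
\|H_w(\z)-H_{w'}(\z)\|\le K\|w-w'\|\Big(1+\sum_{j\in\N}r^j\|\z_{-j}\|\Big).
\]
\end{assumption}

\section{Main Results}\label{sec:main}

Assumption~\ref{A:memory} is in force throughout. It is convenient to regard everything as a function of the innovations. For $x\in\mathsf E^\N$ let $\z(x)$ be the history with $\z(x)_{-j}=G^z(x_j,x_{j+1},\dots)$. Define
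\begin{align*}
g_H(x)&=L(H(\z(x)),G^y(x))-L(0,G^y(x)),\qquad \cG=\{g_H:H\in\cH\},\\
\dd(x,x')&=\min\Big\{1,\ \sup_{H\in\cH}\|H(\z(x))-H(\z(x'))\|+\|G^y(x)-G^y(x')\|\Big\}.
\end{align*}
Then $\dd$ is a pseudometric. Since $|g_H|\le mL_LK$ and the loss is Lipschitz,
\begin{equation}\label{lip}
\sup_{g\in\cG}|g(x)-g(x')|\le 2mL_LK\,\dd(x,x').
\end{equation}

A \emph{$\tau$-coupling} is a pair of random sequences $x,x'$, each distributed as $\xi_{\le0}$, that agree at all lags smaller than $\tau$. For $\tau\in\N$ let $\vartheta(\tau)$ be the supremum of $\E\dd(x,x')$ over all $\tau$-couplings. This sequence is nonincreasing and inherits the decay of $\theta$ (Lemma~\ref{lem:decay}). We set $\bar\vartheta(\tau)=\tau^{-1}\sum_{i=0}^{\tau-1}\vartheta(i)$.

\subsection{Bounding the expected value}

We bound
\[
\cE_n=\max_{\cA\subset[n]}\E\sup_{g\in\cG}\Big|\sum_{t\in\cA}\big(g(\xi_{\le t})-\E g(\xi_{\le t})\big)\Big|.
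\]
A positive nonincreasing sequence $(\eta(\tau))_{\tau\in\N}$ \emph{controls} a class $\mathcal U$ of real functions on $\mathsf E^\N$ if there is a measurable $\omega\ge0$ with two properties. First, for all finite families of real $c_i$ and points $x_i,x_i'$,
\begin{equation}\label{gauge}
\E\sup_{u\in\mathcal U}\Big|\sum_ic_i\gamma_i\big(u(x_i)-u(x_i')\big)\Big|\le\Big(\sum_ic_i^2\,\omega(x_i,x_i')\Big)^{1/2}.
\end{equation}
Second, $\E\omega(x,x')\le\eta(\tau)^2$ for every $\tau$-coupling. We put
\[
b_j=2^{-j/2}\sum_{i=0}^{2^j-1}\eta(i).
\]
In the next two propositions $J\in\N$ satisfies $2^J\le n$, and $C$ depends only on $m,L_L,K$. When the loss class itself is controlled, a dyadic decomposition suffices.

\begin{proposition}\label{prop:direct}
If $\eta$ controls $\cG$, then $\cE_n\le C\sqrt n\sum_{j=0}^Jb_j+Cn\bar\vartheta(2^J)$.
\end{proposition}

However, inequality \eqref{gauge} does not pass from a class to its composition with a Lipschitz function. For instance, take the functionals $\langle w,\cdot\rangle$ with $\|w\|\le1$, and the points $z_i^\pm=e_i\pm k^{-1/2}e_0$, $i\in[k]$, for orthonormal $e_0,\dots,e_k$. The choice $\sqrt2\,w=e_0+k^{-1/2}\sum_i\operatorname{sign}(\gamma_i)e_i$ gives
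\[
\E\sup_w\sum_i\gamma_i\big(|\langle w,z_i^+\rangle|-|\langle w,z_i^-\rangle|\big)\ge\sqrt k .
\]
Without the absolute values the left-hand side is at most $2$. The next result shows that control of the hypothesis class is nevertheless enough.

\begin{proposition}[Contraction principle for Bernoulli shifts]\label{prop:contraction}
Suppose that $\eta\ge\sqrt\vartheta$ and that $\eta$ controls $\{x\mapsto H(\z(x))_o:H\in\cH\}$ for each $o\in[m]$. Let $l_1,\dots,l_{\nu_*}\in\{0,\dots,J\}$ with $l_{\nu_*}=J$, and put $a_\nu=\sum_{\nu'<\nu}2^{l_{\nu'}}$. Then
\begin{equation}\label{contraction}
\cE_n\le C\sqrt n\sum_{\nu=1}^{\nu_*}\Big(\big(2^{l_\nu/2}\eta(a_\nu)\big)^{1/2}+\sum_{j=l_\nu+1}^Jb_j^{1/2}\Big)^2+C\nu_*\,n\bar\vartheta(2^J).
\end{equation}
\end{proposition}

\subsection{Complexity of reservoir systems}

\begin{proposition}\label{prop:families}
\textbf{\upshape(i)} Assumptions~\ref{A:memory} and~\ref{A:inc} hold for LRC, for SAS, and for row-constrained ESN with bounded inputs and an odd activation with Lipschitz derivative, such as $\tanh$. The constants $K,r$ depend only on $L_h,\lambda_A,\lambda_C,\lambda_\zeta,M$, on $\sigma$, and on the largest degree in $\mathcal I$. They do not depend on $N$ or $d$.

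\textbf{\upshape(ii)} Assumptions~\ref{A:memory} and~\ref{A:par} hold for every family in Section~\ref{sec:families}, with any Lipschitz activation. Here the constants may depend on $N$ and $d$.
\end{proposition}

\subsection{High-probability risk bounds for reservoir systems}

Define
\[
\mathsf t_n(\delta)=
\begin{cases}
\sqrt{\log(e/\delta)/n}&\text{under Assumption~\ref{A:geo}},\\[2pt]
\sqrt{\log(e/\delta)/n}+(n^\alpha\delta)^{-1/(1+\alpha)}&\text{under Assumption~\ref{A:alg}}.
\end{cases}
\]

\begin{proposition}\label{prop:deviation}
Suppose that Assumption~\ref{A:geo} holds, or that Assumption~\ref{A:alg} holds with $\alpha\ne1$. For all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{g\in\cG}\Big|\sum_{t=1}^n\big(g(\xi_{\le t})-\E g(\xi_{\le t})\big)\Big|\le2\cE_n+Cn\,\mathsf t_n(\delta).
\]
The constant depends only on $m,L_L,K,r,C_\theta$, and $\lambda$ or $\alpha$.
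\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{A:memory} holds, together with one of the dependence conditions and one of the complexity conditions in the table below. For all $n\ge16$ and $\delta\in(0,1)$,
\begin{equation}\label{main}
\PP\Big(\Delta_n\le C\big(\mathsf e_n+\mathsf t_n(\delta)\big)\Big)\ge1-\delta,
\end{equation}
where $\mathsf e_n$ is given by
\begin{center}\upshape
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
&Assumption~\ref{A:geo}&Assumption~\ref{A:alg}, $\alpha>1$&Assumption~\ref{A:alg}, $\alpha<1$\\\hline
\textbf{(i)} Assumption~\ref{A:rad}&$\sqrt{\log n/n}$&$n^{-\alpha/(1+2\alpha)}$&$n^{-\alpha/(1+2\alpha)}$\\
\textbf{(ii)} Assumption~\ref{A:inc}&$n^{-1/2}$&$n^{-1/2}$&$n^{-\alpha/(1+\alpha)}\log\log n$\\
\textbf{(iii)} Assumption~\ref{A:par}&$\sqrt{P/n}$&$\sqrt{P/n}$&$\sqrt P\,n^{-\alpha/(1+\alpha)}$
\end{tabular}
\end{center}
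The last entry of {\upshape(iii)} is multiplied by $\sqrt{\log n}$ if the inputs are unbounded. The constant $C$ depends only on $m,L_L,K,r,C_\theta$, on $\lambda$ or $\alpha$, and on an upper bound for $\E\|Z_0\|$, which is $M$ for bounded inputs.

If the targets are bounded, \eqref{main} also holds for $\overline\Delta_n$, with $C$ depending in addition on their bound.
\end{theorem}

Part (i) improves \eqref{old} under the original complexity hypothesis. By Proposition~\ref{prop:families}, parts (ii) and (iii) improve the rate in $n$ for each of the three families of \citet{GGO}, with no further condition on the dependence. For example, when $\alpha=2$ the order $\delta^{-1}n^{-2/5}$ becomes $\sqrt{\log(e/\delta)/n}+\delta^{-1/3}n^{-2/3}$. By \eqref{erm}, the same bounds hold for the excess risk of empirical risk minimization. The case $\alpha=1$ is covered by using any smaller exponent.

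\begin{remark}[GARCH and ARFIMA data]\label{rem:arfima}
\citet{GGO} verify Assumption~\ref{A:geo} for the squared returns and variances of a GARCH(1,1) model. For ESN with bounded activation, the excess risk on such data is therefore $O(\sqrt{\log(e/\delta)/n})$, even if the data have heavy tails.

Suppose instead that Assumption~\ref{A:alg} holds with $\alpha<1/2$ when $\theta$ is defined with $L^2$ norms. This is the case for ARFIMA$(0,\bar d,0)$ processes with $\alpha=1/2-\bar d$. Under Assumptions~\ref{A:memory} and~\ref{A:par} we then have $\E\Delta_n\le C\sqrt{P\log n}\,n^{-\alpha}$. The proof is at the end of Section~\ref{sec:proofmain}.
\end{remark}

\subsection{Optimality of the risk bounds}

\begin{proposition}\label{prop:lower}
Let $m=1$, $Y_t=0$, and $L(\hat y,y)=|\hat y-y|$, so that $\Delta_n=\overline\Delta_n$. Let $\alpha>0$ and $n\ge16$.

\textbf{\upshape(i)} Let $\cH$ consist of the functional $H(\z)=\z_0$, with $D_1=[0,1]$. If $\delta\le1/8$ and $(n^\alpha\delta)^{-1/(1+\alpha)}\le1/2$, there is an input process with $\theta(\tau)\le8\tau^{-\alpha}$ and
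\[
\PP\big(\Delta_n\ge\tfrac14(n^\alpha\delta)^{-1/(1+\alpha)}\big)>\delta.
\]

\textbf{\upshape(ii)} There are an input process bounded by $1$ with $\theta(\tau)\le4\cdot2^{-\tau}$, and a class satisfying Assumptions~\ref{A:memory} and~\ref{A:rad} with $K=1$, $r=1/2$, such that
\[
\PP\big(\Delta_n\ge\tfrac1{16}\sqrt{\log n/n}\big)\ge1/2.
\]
The same holds with $\theta(\tau)\le2\tau^{-\alpha}$ and the threshold $\frac1{16}n^{-\alpha/(1+2\alpha)}$.
\end{proposition}

The class in (i) satisfies all three complexity conditions with absolute constants. For this class and independent fair bits, the classical binomial tail estimates show that the term $\sqrt{\log(e/\delta)/n}$ is also necessary. Thus, for $\delta\le1/8$ and whenever the bound is nontrivial, Theorem~\ref{thm:main} gives the exact worst-case order in $(n,\delta)$ in part (i), in part (iii) for bounded inputs, and in part (ii) except for the factor $\log\log n$. The worst case is over all processes and classes with given constants, and the examples depend on $n$ and $\delta$.

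We do not know whether the factor $\log\log n$ is necessary, or whether Theorem~\ref{thm:main}(ii) extends with dimension-free constants to nonsmooth activations. We have also not determined the exact order at $\alpha=1$.

\section{Appendices}\label{sec:app}

\subsection{Preliminary results}

By bounded and monotone convergence it suffices to treat finite classes. We index the class by a finite set $T$, view $\cG$ as one map $g:\mathsf E^\N\to\R^T$, and write $g_t=g(\xi_{\le t})$. For $U\in\R^T$ we write $\max U=\max_{s\in T}U(s)$. We use four classical facts \citep{LT,Vershynin}.

\begin{description}
\item[Symmetrization.] For independent integrable $U_i\in\R^T$,
\[
\E\Big\|\sum_i(U_i-\E U_i)\Big\|_\infty\le2\E\Big\|\sum_i\varepsilon_iU_i\Big\|_\infty\le\sqrt{2\pi}\,\E\Big\|\sum_i\gamma_iU_i\Big\|_\infty.
\]
\item[Contraction.] If the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, and $u_i\in\R^T$, then $\E\|\sum_i\varepsilon_i\phi_i\circ u_i\|_\infty\le2\E\|\sum_i\varepsilon_iu_i\|_\infty$.
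\item[Sudakov--Fernique.] If $U,V$ are centered Gaussian vectors and each increment of $U$ has at most the variance of the corresponding increment of $V$, then $\E\max U\le\E\max V$.
\item[Dudley.] If $U$ is centered Gaussian and $\mathcal N$ is the covering number of $T$ for the metric $\|U(s)-U(s')\|_{L^2}$, then $\E\max_s|U(s)-U(s_0)|\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.
\end{description}

\begin{lemma}\label{lem:decay}
Under Assumption~\ref{A:geo}, $\vartheta(\tau)\le C\kappa^{4\tau}$ for some $\kappa\in(0,1)$. Under Assumption~\ref{A:alg}, $\vartheta(\tau)\le C(1+\tau)^{-\alpha}$. The same bounds hold for $\E\sum_jr^j\|\z(x)_{-j}-\z(x')_{-j}\|$, uniformly over $\tau$-couplings, with $C$ depending also on $\E\|Z_0\|$.
\end{lemma}

\begin{proof}
Let $(x,x')$ be a $\tau$-coupling with $\tau\ge1$. Compare both sequences with a third one that has the same first $\tau$ lags and an independent tail. This gives
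\[
\E\|G^z(x)-G^z(x')\|+\E\|G^y(x)-G^y(x')\|\le2\theta(\tau).
\]
Deleting the first $j<\tau$ lags leaves a $(\tau-j)$-coupling. Hence, using Assumption~\ref{A:memory} for $\vartheta$, both quantities are at most $C(r^\tau+\sum_{j<\tau}r^j\theta(\tau-j))$. This also holds for $\tau=0$. Now split the sum at $j=\tau/2$.
\end{proof}

The next lemma is the comparison on which the contraction principle rests. Let $k$ be a multiple of $2^J$, and let $\chi_1,\dots,\chi_k,\gamma$ be independent random elements. For $i\in[k]$ and $0\le j\le J$, let $\Gamma_i^j\in\R^T$ be a function of $\gamma$ and $\chi_{i-p_j(i)+1},\dots,\chi_i$ that vanishes if $p_j(i)=p_{j-1}(i)$. Writing $\E_\gamma$ for integration over $\gamma$ alone, assume that $\E_\gamma\|\Gamma_i^j\|_\infty$ is bounded and $\E_\gamma\Gamma_i^j=0$. Define random pseudometrics on $T$ by
\[
\rho_i^j(s,s')=\tfrac12\E_\gamma|\Gamma_i^j(s)-\Gamma_i^j(s')|.
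\]
For each block $I\subset[k]$ of level $j\le J$, fix positive numbers $(\pi_i^j)_{i\in I^+}$ with sum $1$. Let $\Gamma_I$ have the law of $\Gamma_\iota^j/\pi_\iota^j$, where $\iota\in I^+$ is drawn independently with these probabilities. Take the $\Gamma_I$ to be independent of each other and of everything else.

\begin{lemma}\label{lem:comparison}
Let $X_i\in\R^T$ be a bounded function of $\chi_1,\dots,\chi_i$ with $|X_i(s)-X_i(s')|\le\sum_{j=0}^J\rho_i^j(s,s')$ for all $s,s'$. For any positive $q_0,\dots,q_J$ with sum $1$,
\[
\E\max\sum_{i=1}^k\big(X_i-\E[X_i\mid\chi_{<i}]\big)\le\sum_{j=0}^J\frac2{q_j}\,\E\max\sum_{I\text{ of level }j}\Gamma_I .
\]
\end{lemma}

\begin{proof}
Write $U\preceq V$ if $\E\max(\varphi+U)\le\E\max(\varphi+V)$ for all $\varphi\in\R^T$. We use three observations.

(a) If $V'$ is centered and independent of $V$, then $V\preceq V+V'$, by Jensen's inequality.

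(b) Suppose that $U_1\preceq V_1$, and that $U_2\preceq V_2$ conditionally on a $\sigma$-algebra for which $U_1$ is measurable. Take $V_1,V_2$ independent of each other and of the rest. Conditioning first on that $\sigma$-algebra and then on $V_2$ gives $U_1+U_2\preceq U_1+V_2\preceq V_1+V_2$.

(c) If $s_0$ maximizes $\varphi$ and $V$ is centered, then for every $s$,
\[
\E\max(\varphi+V)\ge\varphi(s)+\E\max\{V(s),V(s_0)\}=\varphi(s)+\tfrac12\E|V(s)-V(s_0)|.
\]

Put $Q_j=q_0+\dots+q_j$ and $V_I=\sum_{I'\subset I}2\Gamma_{I'}/q_{j(I')}$, where $I'$ runs over all blocks contained in $I$ and $j(I')$ is its level. We prove the following claim by induction on $j$.

\emph{Let $I$ be a block of level $j$, and fix the values of the $\chi_i$ preceding $I$. If $(X_i)_{i\in I}$ is bounded and adapted, and $X_i$ is $1$-Lipschitz for $\rho_i^0+\dots+\rho_i^j$, then $S=\sum_{i\in I}(X_i-\E[X_i\mid\chi_{<i}])$ satisfies $S/Q_j\preceq V_I$.}

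Fix $\varphi$ and a maximizer $s_0$ of $\varphi$. With $\rho_i^{<j}=\sum_{j'<j}\rho_i^{j'}$, define
\[
\tilde X_i(s)=\min_{s'\in T}\big\{X_i(s')+\rho_i^{<j}(s,s')+\rho_i^j(s',s_0)\big\}.
\]
This vector is bounded, adapted, and $1$-Lipschitz for $\rho_i^{<j}$. The choice $s'=s$ gives $\tilde X_i(s)\le X_i(s)+\rho_i^j(s,s_0)$. Every term in the minimum is at least
\[
X_i(s)-\rho_i^j(s,s')+\rho_i^j(s',s_0)\ge X_i(s)-\rho_i^j(s,s_0).
\]
Thus $|X_i-\tilde X_i|\le\rho_i^j(\cdot,s_0)$. If $\tilde S$ is the martingale sum built from the $\tilde X_i$, then coordinatewise
\[
S\le\tilde S+U,\qquad U=\sum_{i\in I^+}\Big(\rho_i^j(\cdot,s_0)+\E\big[\rho_i^j(\cdot,s_0)\mid\chi_{<i}\big]\Big).
\]
Apply convexity with the weights $\pi_i^j/2$ and the conditional Jensen inequality, and then (c) conditionally on the $\chi_i$. This gives
\begin{equation}\label{Ubound}
\E\max\Big(\varphi+\frac U{q_j}\Big)
\le\sum_{i\in I^+}\pi_i^j\,\E\max\Big(\varphi+\frac{2\rho_i^j(\cdot,s_0)}{q_j\pi_i^j}\Big)
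\le\E\max\Big(\varphi+\frac{2\Gamma_I}{q_j}\Big)
\le\E\max(\varphi+V_I),
\end{equation}
where the last step is (a).

If $j=0$, then $\tilde S$ is centered and does not depend on $s$, so \eqref{Ubound} proves the claim. If $j\ge1$, let $I_1,I_2$ be the halves of $I$. The induction hypothesis applies to $(\tilde X_i)$ on $I_1$, and on $I_2$ for every value of $(\chi_i)_{i\in I_1}$. By (b) and (a), $\tilde S/Q_{j-1}\preceq V_{I_1}+V_{I_2}\preceq V_I$. Since
\[
\varphi+\frac S{Q_j}\le\frac{Q_{j-1}}{Q_j}\Big(\varphi+\frac{\tilde S}{Q_{j-1}}\Big)+\frac{q_j}{Q_j}\Big(\varphi+\frac U{q_j}\Big),
\]
convexity and \eqref{Ubound} complete the induction.

Finally, combine the blocks of level $J$ by (b), take $\varphi=0$, and use the subadditivity of the maximum over the levels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:direct}}\label{sec:direct}

By \eqref{lip} we may normalize $g$ so that $\|g(x)-g(x')\|_\infty\le\dd(x,x')$. Let $v$ be a copy of $\xi_{\le0}$ independent of $\xi$. Let $x_t^p$ agree with $\xi_{\le t}$ at lags $<p$ and with $v$ at the other lags. Put
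\[
g_t^p=\E[g_t\mid\xi_{t-p+1},\dots,\xi_t]=\E[g(x_t^p)\mid\xi],\qquad g_t^\infty=g_t.
\]
Then $g_t^0=\E g_t$, and by Jensen's inequality
\begin{equation}\label{window}
\|g_t^{p'}-g_t^p\|_\infty\le1,\qquad\E\|g_t^{p'}-g_t^p\|_\infty\le\vartheta(p)\qquad(p<p'\le\infty).
\end{equation}
Decompose
\[
g_t-\E g_t=\big(g_t-g_t^{p_J(t)}\big)+\sum_{j=0}^J\big(g_t^{p_j(t)}-g_t^{p_{j-1}(t)}\big).
\]
The first terms contribute at most $\lceil n/2^J\rceil\sum_{p=1}^{2^J}\vartheta(p)\le2n\bar\vartheta(2^J)$.

Fix $j$, and consider the times $t\in\cA$ with given values $p_j(t)=p'$ and $p_{j-1}(t)=p<p'$. They lie in distinct blocks of level $j$, so there are at most $2n/2^j$ of them, and the vectors $g_t^{p'}-g_t^p$ are independent and centered. By symmetrization, Jensen's inequality, and \eqref{gauge}, the expected norm of their sum is at most
\[
\sqrt{2\pi}\,\E\Big\|\sum_t\gamma_t\big(g(x_t^{p'})-g(x_t^p)\big)\Big\|_\infty\le\sqrt{2\pi}\,(2n/2^j)^{1/2}\eta(p).
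\]
Each $p<2^j$ occurs for at most one $p'$. Summing over $p$ and $j$ proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:contraction}}

Add $H=0$ to the class, which affects none of the hypotheses. Increase $n$ to a multiple of $2^J$, which at most doubles it. It suffices to treat one term of the loss, so we take
\[
g(x)(s)=f(u_s(x)-y(x))-f(-y(x)),\qquad s\in T,
\]
where $u_s$ and $y$ are a fixed coordinate of the prediction and of the target. After normalization $f$ is $(2K)^{-1}$-Lipschitz, and then $\|g(x)-g(x')\|_\infty\le\dd(x,x')$.

\paragraph{Step 1: martingale layers.} With $\E_t=\E[\,\cdot\mid\xi_{\le t}]$,
\[
g_t-\E g_t=\sum_{\nu=1}^{\nu_*}(\E_{t-a_\nu}-\E_{t-a_{\nu+1}})g_t+(\E_{t-a_{\nu_*+1}}g_t-\E g_t).
\]
The last term has expected norm at most $\vartheta(2^J)\le\bar\vartheta(2^J)$. Fix $\nu$ and write
\[
a=a_\nu,\qquad h=2^{l_\nu},\qquad k=n/h,\qquad J'=J-l_\nu.
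\]
Put $B_0=\sqrt h\,\eta(a)$, and $B_j=b_{l_\nu+j}$ for $j\ge1$. Split $[n]$ into the $h$ progressions $t_i=t_1+(i-1)h$, $i\in[k]$. It suffices to show, for each of them, that
\begin{equation}\label{layer}
\E\Big\|\sum_{i=1}^k\mathbf 1_\cA(t_i)(\E_{t_i-a}-\E_{t_i-a-h})g_{t_i}\Big\|_\infty
\le\frac{48\sqrt n}h\Big(\sum_{j=0}^{J'}B_j^{1/2}\Big)^2+2k\bar\vartheta(2^J).
\end{equation}

\paragraph{Step 2: freezing the recent innovations.} The vectors $\chi_i=(\xi_{t_i-a},\dots,\xi_{t_i-a-h+1})$, $i\in\mathbb Z$, are i.i.d. Let $v$ be one independent copy of $\xi_{\le0}$, \emph{the same for all} $i$. For $0\le p\le\infty$, let $x_i^p$ agree with $\xi_{\le t_i}$ at the lags in $[a,a+ph)$ and with $v$ elsewhere. Thus $x_i^0=v$, and $x_i^p$ is a function of $v$ and $\chi_{i-p+1},\dots,\chi_i$. For $p<p'$ the pair $(x_i^p,x_i^{p'})$ is an $(a+ph)$-coupling.

Integrating $g(x_i^\infty)-\E[g(x_i^\infty)\mid v,\chi_{<i}]$ over $v$ gives $(\E_{t_i-a}-\E_{t_i-a-h})g_{t_i}$. By Jensen's inequality we may take this integration outside the norm in \eqref{layer}. Next we replace $x_i^\infty$ by $x_i=x_i^{p_{J'}(i)}$. Since $\vartheta$ is nonincreasing, this costs at most
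\[
2k2^{-J'}\sum_{p=1}^{2^{J'}}\vartheta(ph)\le2k\bar\vartheta(2^J).
\]
It remains to bound $\E\|S\|_\infty$, where
\[
S=\sum_{i=1}^k\big(X_i-\E[X_i\mid v,\chi_{<i}]\big),\qquad X_i=\mathbf 1_\cA(t_i)\big(g(x_i)-g(v)\big).
\]
Subtracting $g(v)$ has not changed the martingale differences. The coordinate of $S$ belonging to $H=0$ vanishes, so $\|S\|_\infty\le\max S+\max(-S)$.

\paragraph{Step 3: the increments.} Every $1$-Lipschitz function $\phi$ satisfies
\begin{equation}\label{four}
|\phi(b+e)-\phi(b)-\phi(b'+e')+\phi(b')|\le|e-e'|+2\min\{|e'|,|b-b'|\}.
\end{equation}
Indeed, replacing $e$ by $e'$ costs $|e-e'|$, and the four terms can then be paired in two ways. For $0\le j\le J'$ define
\[
u_i^j(s)=u_s\big(x_i^{p_j(i)}\big)-u_s\big(x_i^{p_{j-1}(i)}\big),\qquad
d_i^j=\dd\big(x_i^{p_j(i)},x_i^{p_{j-1}(i)}\big),\qquad
\beta(s)=\frac{u_s(v)+K}{2K}\in[0,1].
\]
Apply \eqref{four} with $\phi=2Kf$, $b=u_s(v)-y(v)$, and $b+e=u_s(x_i)-y(x_i)$, where $b',e'$ are defined in the same way from $s'$. Then $e-e'=\sum_j(u_i^j(s)-u_i^j(s'))$. Since $|\beta(s)-\beta(s')|\le1$ and $\dd(x_i,v)\le\sum_jd_i^j$,
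\[
\frac{\min\{|e'|,|b-b'|\}}{2K}\le\min\{\dd(x_i,v),|\beta(s)-\beta(s')|\}\le\sum_j\sqrt{d_i^j|\beta(s)-\beta(s')|}.
\]
Therefore
\begin{equation}\label{incr}
|X_i(s)-X_i(s')|\le\sum_{j=0}^{J'}\Big(|u_i^j(s)-u_i^j(s')|+2\sqrt{d_i^j|\beta(s)-\beta(s')|}\Big).
\end{equation}

Let $\gamma=(\gamma_0,\mathsf B)$ consist of a standard Gaussian and an independent standard Brownian motion, and put
\[
\Gamma_i^j(s)=6\gamma_0u_i^j(s)+6\sqrt{d_i^j}\;\mathsf B(\beta(s)).
\]
The associated pseudometric is
\[
\rho_i^j(s,s')=\frac6{\sqrt{2\pi}}\Big(|u_i^j(s)-u_i^j(s')|^2+d_i^j|\beta(s)-\beta(s')|\Big)^{1/2}.
\]
It dominates the $j$-th term of \eqref{incr}, because $6/\sqrt{2\pi}>\sqrt5$. Thus, conditionally on $v$, Lemma~\ref{lem:comparison} applies to $X_i$ and to $-X_i$, with $J'$ in place of $J$.

\paragraph{Step 4: the independent sums.} Fix $j$. For $i\in I^+$ put $\eta_i=\eta(a+hp_{j-1}(i))$. The sum $\Sigma_j=\sum_{i\in I^+}\eta_i$ is the same for all blocks of level $j$. Choose $\pi_i^j=\eta_i/\Sigma_j$.

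Condition on $v$, on the indices $\iota=\iota_I$, and on the variables $\chi_i$ used in the $\Gamma_I$. The first part of $\sum_I\Gamma_I$ is bounded by \eqref{gauge}. The second part is a single Brownian motion evaluated at $\beta(s)$, because $\beta$ is the same for all blocks. Its variance parameter is $36\sum_Id_\iota^j/(\pi_\iota^j)^2$, and $\E\max_{[0,1]}\mathsf B=\sqrt{2/\pi}\le1$. Hence the conditional expectation of $\max\sum_I\Gamma_I$ is at most
\[
6\Big(\sum_I\frac{\omega\big(x_\iota^{p_j(\iota)},x_\iota^{p_{j-1}(\iota)}\big)}{(\pi_\iota^j)^2}\Big)^{1/2}
+6\Big(\sum_I\frac{d_\iota^j}{(\pi_\iota^j)^2}\Big)^{1/2}.
\]
Now integrate over everything, including $v$. Given $\iota=i$, both numerators have expectation at most $\eta_i^2$. Since $\sum_{i\in I^+}\eta_i^2/\pi_i^j=\Sigma_j^2$, Jensen's inequality gives
\[
\E\max\sum_{I\text{ of level }j}\Gamma_I\le12\,(k2^{-j})^{1/2}\,\Sigma_j\le\frac{12\sqrt n}hB_j .
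\]
In the last step we used $\Sigma_0=\eta(a)$ and, for $j\ge1$,
\[
\Sigma_j\le\sum_{p=1}^{2^{j-1}}\eta(ph)\le\frac1h\sum_{i<2^jh}\eta(i)=(2^j/h)^{1/2}B_j.
\]
Lemma~\ref{lem:comparison}, with $q_j$ proportional to $B_j^{1/2}$, now yields \eqref{layer}.\qed

\subsection{Proof of Proposition~\ref{prop:families}}

Assumption~\ref{A:memory} follows from the contraction property, in the $\ell^1$ norm for row-constrained ESN and in the Euclidean norm otherwise. In part (i) the states are bounded in that norm by $B=(\lambda_CM+\lambda_\zeta)/(1-\lambda_A)$, and the Lipschitz constant in the input depends only on the listed quantities.

\paragraph{Part (i).} Put $S_j=(\sum_ic_i^2\|\z^i_{-j}-\tilde\z^i_{-j}\|^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_jr^jS_j\Big)^2\le\frac{2M}{1-r}\sum_ic_i^2\sum_jr^j\|\z^i_{-j}-\tilde\z^i_{-j}\|.
\]
So it suffices to bound the left-hand side in Assumption~\ref{A:inc} by $C\sum_jr^jS_j$. We adapt to increments the expansions and the recursion of \citet{GGO}.

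\emph{LRC.} We have $H(\z)-H(\tilde\z)=\sum_j\mathbf W\mathbf A^j\mathbf C(\z_{-j}-\tilde\z_{-j})$. This gives the bound $L_h\lambda_C\sum_j\lambda_A^jS_j$.

\emph{SAS.} The state is $\sum_jp(\z_0)\cdots p(\z_{-j+1})q(\z_{-j})$. The $j$-th term is a sum of $|\mathcal I|^{j+1}$ scalar monomials in $\z_0,\dots,\z_{-j}$, each multiplied by a vector of norm at most $\lambda_C\lambda_A^j|\mathcal I|^{-j-1}$. Only these vectors depend on the parameters. On the unit ball each monomial is $D$-Lipschitz in each $\z_{-l}$, where $D$ is the largest degree in $\mathcal I$. The triangle inequality gives the bound $L_h\lambda_CD\sum_j\lambda_A^j\sum_{l\le j}S_l\le C\sum_l\lambda_A^lS_l$.

\emph{ESN.} After rescaling the parameters we may assume $L_\sigma=1$. Let $L'$ be the Lipschitz constant of $\sigma'$. Enlarge the family so that it is invariant under $(\mathbf C,\bz)\mapsto(-\mathbf C,-\bz)$. This preserves the constraints. Let $X(\z)$ be the state, let $\mathsf T\z=(\z_{-j-1})_{j\in\N}$, and let
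\[
\Pi(\z)=\mathbf AX(\mathsf T\z)+\mathbf C\z_0+\bz,\qquad\text{so that } X=\sigma(\Pi).
\]
For vectors $U_i\in\R^N$ depending on the parameters, put $\mathfrak G(U_i)=\sum_{l=1}^N\E\sup|\sum_i\gamma_iU_{i,l}|$. This functional is subadditive, and $\mathfrak G(\mathbf AU_i)\le\lambda_A\mathfrak G(U_i)$. Since $\sigma$ is odd, the symmetry above changes the sign of $X$ and $\Pi$. We may therefore drop the absolute values when applying the Sudakov--Fernique inequality. It gives
\[
\mathfrak G(c_iX(\z^i))\le\mathfrak G(c_i\Pi(\z^i))\le\lambda_A\mathfrak G(c_iX(\mathsf T\z^i))+(\lambda_CM+\lambda_\zeta)\|c\|.
\]
The states are bounded, so iteration yields
\begin{equation}\label{pre}
\mathfrak G(c_i\Pi(\z^i))\le B\|c\|\qquad\text{for all }c\text{ and all }\z^i.
\end{equation}

Each coordinate of $\Pi(\z^i)-\Pi(\tilde\z^i)$ is at most $e_i=\lambda_C\sum_j\lambda_A^j\|\z^i_{-j}-\tilde\z^i_{-j}\|$ in absolute value. For $|e|\le e_i$, the function $\sigma(b+e)-\sigma(b)$ is $1$-Lipschitz in $e$ and $L'e_i$-Lipschitz in $b$. Fix $r\in(\lambda_A,1)$, let $\beta=r/\lambda_A$, and define $\beta'>0$ by $\beta^{-2}+(\beta')^{-2}=1$. Then $(a+a')^2\le(\beta a)^2+(\beta'a')^2$ for all real $a,a'$.

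Put $\mathfrak G_j=\mathfrak G(c_i(X(\mathsf T^j\z^i)-X(\mathsf T^j\tilde\z^i)))$. The Sudakov--Fernique inequality, applied to a sum of two independent Gaussian processes, and then \eqref{pre} give
\begin{align*}
\mathfrak G_0&\le\beta\,\mathfrak G\big(c_i(\Pi(\z^i)-\Pi(\tilde\z^i))\big)+\beta'L'\,\mathfrak G\big(c_ie_i\Pi(\tilde\z^i)\big)\\
&\le r\,\mathfrak G_1+\beta\lambda_CS_0+\beta'L'B\lambda_C\sum_j\lambda_A^jS_j .
\end{align*}
Iterating, $\mathfrak G_0\le C\sum_{l,j}r^l\lambda_A^jS_{l+j}\le C\sum_jr^jS_j$. The left-hand side in Assumption~\ref{A:inc} is at most $L_h\mathfrak G_0$.

\paragraph{Part (ii).} Collect the reservoir and readout parameters in a vector $w$, scaled to lie in the unit ball. The states are bounded, so changing $w$ to $w'$ changes $F(\x,z)$ by at most $C\|w-w'\|(1+\|z\|)$, and $h(\x)$ by at most $C\|w-w'\|$. Iterating the contraction gives Assumption~\ref{A:par}.\qed

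\subsection{Proof of Proposition~\ref{prop:deviation}}

We keep the normalization and the notation of Section~\ref{sec:direct}. Put $\Lambda=\log(e/\delta)$. Let $y=\sqrt{n/\Lambda}$ under Assumption~\ref{A:geo} and $y=(n/\delta)^{1/(1+\alpha)}$ under Assumption~\ref{A:alg}. The supremum to be bounded is at most $n$, so we may assume that $\Lambda\le n$ and $y\le n$. Choose $J\ge1$ such that $\tau=2^{J-1}\in(y/2,y]$.

Split $[n]$ according to whether $p_J(t)>\tau$, and translate the part where this fails by $\tau$. Both resulting sets $\cA$ satisfy $p_J>\tau$ on $\cA$. They lie in $[n']$, where $n'\le3n$ is a multiple of $2^J$. By stationarity it suffices to show, for each of them, that
\begin{equation}\label{half}
\Big\|\sum_{t\in\cA}(g_t-\E g_t)\Big\|_\infty\le\cE_n+Cn\,\mathsf t_n(\delta)
\end{equation}
with probability at least $1-2\delta$, and then to replace $\delta$ by $\delta/4$.

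Write $V_t^j=g_t^{p_j(t)}$. The left-hand side of \eqref{half} is at most $\Phi+\mathcal R$, where
\[
\Phi=\Big\|\sum_{t\in\cA}(V_t^J-\E g_t)\Big\|_\infty,\qquad\mathcal R=\sum_{t\in\cA}\|g_t-V_t^J\|_\infty.
\]
Moreover, $\E\Phi\le\cE_n+n\vartheta(\tau)\le\cE_n+Cn\,\mathsf t_n(\delta)$ by \eqref{window} and Lemma~\ref{lem:decay}.

\paragraph{Step 1: the remainder.} Under Assumption~\ref{A:alg}, $\E\mathcal R\le Cny^{-\alpha}=C\delta y$. Thus $\mathcal R\le Cy\le Cn\,\mathsf t_n(\delta)$ with probability at least $1-\delta$.

Under Assumption~\ref{A:geo}, call the interval $\{t-p,\dots,t\}$ \emph{bad} if $t\in\cA$, $p\ge\tau$, and $\|g_t^{p+1}-g_t^p\|_\infty>\kappa^{2p}$. This event depends only on the innovations in the interval. By \eqref{window} and Markov's inequality its probability is at most $C\kappa^{2p}$. Let $n_{\rm bad}$ be the number of right endpoints of bad intervals. Since $g_t^p\to g_t$ almost surely, $\mathcal R\le n_{\rm bad}+Cn\kappa^{2\tau}$.

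Select a bad interval ending at the largest such endpoint, then one ending at the largest endpoint to the left of that interval, and so on. The selected intervals are disjoint and their total length is at least $n_{\rm bad}$. Summing over all families of disjoint intervals and using independence,
\[
\E\kappa^{-n_{\rm bad}}\le\prod_{t\in\cA}\prod_{p\ge\tau}\big(1+C\kappa^{-p-1}\kappa^{2p}\big)\le\exp(Cn\kappa^\tau).
\]
Hence $\mathcal R\le C(\Lambda+n\kappa^\tau)\le C(\Lambda+n/\tau)\le C\sqrt{n\Lambda}$ with probability at least $1-\delta$.

\paragraph{Step 2: a bound on the Laplace transform.} For a block $I$ of level $j$ put $D_I=\sum_{t\in I}\|V_t^j-V_t^{j-1}\|_\infty$. By \eqref{window} and Minkowski's inequality,
\begin{equation}\label{Dmom}
D_I\le2^j,\qquad\|D_I\|_{L^p}\le\sum_{i<2^j}\vartheta(i)^{1/p}\quad(p\ge1).
\end{equation}
Let $\mu>0$, let $q_0,\dots,q_J$ be positive with sum $1$ and partial sums $Q_j$, and put $\psi_I=q_j\log\E\cosh(2\mu D_I/q_j)$. Let $\Psi$ be a real function of $V_I^j=(V_t^j)_{t\in I}$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ in each argument. We claim that
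\begin{equation}\label{laplace}
Q_j\log\E\exp\Big(\frac\mu{Q_j}\big(\Psi(V_I^j)-\E\Psi(V_I^j)\big)\Big)\le\sum_{I'\subset I}\psi_{I'} .
\end{equation}
Bounds of this form add up over distinct blocks of one level. Indeed, the corresponding vectors are independent and can be integrated one at a time, and integration preserves the Lipschitz property.

To prove \eqref{laplace}, write $\Psi(V_I^j)=\Psi(V_I^{j-1})+U$, so that $|U|\le D_I$. If $U'$ is an independent copy of $U$, then for $c>0$
\[
\E e^{c(U-\E U)}\le\E\cosh(c(U-U'))\le\E\cosh(2cD_I).
\]
For $j=0$ the term $\Psi(V_I^{-1})$ is constant, and \eqref{laplace} follows. For $j\ge1$, use H\"older's inequality with exponents $Q_j/Q_{j-1}$ and $Q_j/q_j$, and apply the induction hypothesis to the two halves of $I$. This proves \eqref{laplace}. Adding up over the blocks of level $J$ in $[n']$, we get
\begin{equation}\label{mgf}
\log\E e^{\mu(\Phi-\E\Phi)}\le3n\sum_{j=0}^J2^{-j}q_j\big(\E\cosh(2\mu D_j/q_j)-1\big),
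\end{equation}
where $D_j$ denotes $D_I$ for any block of level $j$.

\paragraph{Step 3: choice of the parameters.} Take $q_j$ proportional to $(1+j)^{-2}+(1+J-j)^{-2}$. Then $1/q_j\le4\min\{1+j,1+J-j\}^2$, and consequently $2D_j/q_j\le36\tau$. Let
\[
\Sigma=\sum_{j=0}^J2^{-j}q_j^{-1}\E D_j^2.
\]
By \eqref{Dmom} and Lemma~\ref{lem:decay}, $\Sigma\le C$ under Assumption~\ref{A:geo} and for $\alpha>1$, while $\Sigma\le Cy^{1-\alpha}$ for $\alpha<1$.

Under Assumption~\ref{A:geo} take $\mu=1/(36y)$. Since $\cosh x-1\le x^2$ on $[0,1]$, the right-hand side of \eqref{mgf} is at most $Cn\mu^2\Sigma\le C\Lambda$.

Under Assumption~\ref{A:alg} take $\mu=\min\{\Lambda/(72y),\sqrt{\Lambda/n}\}$ and $p=\alpha+2$. The arguments of $\cosh$ lie in $[0,\Lambda/2]$, where $\cosh x-1\le x^2+e^{\Lambda/2}x^p$. By \eqref{Dmom}, $\E D_j^p\le C4^j$. So the right-hand side of \eqref{mgf} is at most
\[
Cn\mu^2\Sigma+Ce^{\Lambda/2}n\mu^p\sum_{j=0}^J2^jq_j^{1-p}\le Cn\mu^2\Sigma+Ce^{\Lambda/2}n\mu^py .
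\]
Recall that $ny^{-1-\alpha}=\delta=e^{1-\Lambda}$. The second term is therefore at most $Ce^{\Lambda/2}\Lambda^p\delta\le C$. The first is at most $C\Lambda$ if $\alpha>1$, and at most $C\Lambda^2\delta\le C$ if $\alpha<1$.

In every case \eqref{mgf} is at most $C\Lambda$. By Markov's inequality, $\Phi-\E\Phi\le C\Lambda/\mu\le Cn\,\mathsf t_n(\delta)$ with probability at least $1-\delta$. Together with Step~1 this proves \eqref{half}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By Assumption~\ref{A:memory}, replacing the zeros in $\widehat R_n$ by the true past changes the $t$-th prediction by at most $Kr^t$. It therefore changes $\widehat R_n$ by at most $C/n$. By Proposition~\ref{prop:deviation}, \eqref{main} will follow from $\cE_n\le Cn\,\mathsf e_n$.

\paragraph{Part (i).} This is the blocking argument of \citet{GGO}. Let $1\le\tau\le n$. For each $t$, replace the lags $\ge\tau$ of $\xi_{\le t}$ by a separate independent copy. This costs $Cn\vartheta(\tau)$. Within each residue class modulo $\tau$ the new sequences are i.i.d. Symmetrization, contraction, and Assumption~\ref{A:rad} bound the contribution of a class by $C\sqrt{n/\tau}$. Hence
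\[
\cE_n\le C\big(\sqrt{n\tau}+n\vartheta(\tau)\big),
\]
which is trivially true for $\tau>n$ as well. Take $\tau=\lceil\log n/\log(1/\kappa)\rceil$ or $\tau=\lceil n^{1/(1+2\alpha)}\rceil$.

\paragraph{Part (ii).} In the first two columns Assumption~\ref{A:alg} holds with some exponent in $(1,2)$. So, to bound $\cE_n$, we may assume that it holds with $\alpha\in(0,2)\setminus\{1\}$. By Assumption~\ref{A:inc} and Lemma~\ref{lem:decay}, Proposition~\ref{prop:contraction} applies with
\begin{equation}\label{eta}
\eta(\tau)=C(1+\tau)^{-\alpha/2},\qquad b_j\le C2^{j(1-\alpha)/2}.
\end{equation}

If $\alpha>1$, take $J=\lfloor\log_2n\rfloor$, $\nu_*=J+1$, and $l_\nu=\nu-1$. Then $1+a_\nu=2^{\nu-1}$, and the $\nu$-th square in \eqref{contraction} is at most $C2^{\nu(1-\alpha)/2}$. Also $n\bar\vartheta(2^J)\le C$. Thus $\cE_n\le C\sqrt n+C\log n\le C\sqrt n$.

If $\alpha<1$, take $J=\lfloor\log_2n/(1+\alpha)\rfloor$ and $l_\nu=J-\lfloor\alpha^\nu J\rfloor$ for $\nu\ge0$. Let $\nu_*$ be the first $\nu\ge1$ with $\alpha^\nu J<1$, so that $\nu_*\le C\log\log n$. We have
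\[
1+a_\nu\ge2^{l_{\nu-1}},\qquad l_\nu-\alpha l_{\nu-1}\le(1-\alpha)J+1.
\]
Hence each square in \eqref{contraction} is at most $C2^{J(1-\alpha)/2}$, and
\[
\cE_n\le C\nu_*\big(\sqrt n\,2^{J(1-\alpha)/2}+n2^{-J\alpha}\big)\le Cn^{1/(1+\alpha)}\log\log n.
\]

\paragraph{Part (iii).} Here the loss class is controlled directly. Put
\[
\ell(x,x')=2+\sum_jr^j\big(\|\z(x)_{-j}\|+\|\z(x')_{-j}\|\big).
\]
As a function of $w$, the difference $g_{H_w}(x)-g_{H_w}(x')$ is bounded by $C\dd(x,x')$ and is $C\ell(x,x')$-Lipschitz. For $\beta\in(0,1]$, its squared increments are thus at most $C\dd^{2-\beta}\ell^\beta\|w-w'\|^\beta$.

Put $\varsigma^2=C\sum_ic_i^2(\dd^{2-\beta}\ell^\beta)(x_i,x_i')$. The Gaussian process in \eqref{gauge} has variance at most $\varsigma^2$, and its metric is at most $\varsigma\|w-w'\|^{\beta/2}$. By Dudley's inequality and the volumetric covering bound, its expected maximum modulus is at most
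\[
\varsigma+C\varsigma\int_0^2\sqrt{P\log(1+2\epsilon^{-2/\beta})}\,d\epsilon\le C\varsigma\sqrt{P/\beta}.
\]
So \eqref{gauge} holds for $\cG$ with $\omega=C(P/\beta)\,\dd^{2-\beta}\ell^\beta$.

For bounded inputs take $\beta=1$, which gives $\E\omega\le CP\vartheta(\tau)$ for every $\tau$-coupling. In general $\E\ell\le C$ and $\dd\le1$, so for $\beta<1$ H\"older's inequality gives
\begin{equation}\label{holder}
\E\omega\le C(P/\beta)(\E\dd^2)^{1-\beta}\le C(P/\beta)\,\vartheta(\tau)^{1-\beta}.
\end{equation}
If $\alpha>1$, fix $\beta$ with $\alpha(1-\beta)>1$ and use this smaller exponent in place of $\alpha$. If $\alpha<1$ and the inputs are unbounded, take $\beta=1/\log n$, so that $(1+\tau)^\beta\le e$ for $\tau<n$. In all cases the bounds \eqref{eta} hold for $\tau<n$ and $2^j\le n$ with an extra factor $\sqrt P$, which becomes $\sqrt{P\log n}$ in the last case. Proposition~\ref{prop:direct}, with $J$ as in part (ii), gives the stated bounds.

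\paragraph{Bounded targets.} The single function $g(x)=L(0,G^y(x))$ now satisfies $|g(x)-g(x')|\le C\dd(x,x')$. This is the only property of $\cG$ used in the proofs of Propositions~\ref{prop:direct} and~\ref{prop:deviation}. The class $\{g\}$ satisfies \eqref{gauge} with $\omega=C\dd$, so it is controlled by the sequence in \eqref{eta}. The two propositions give $|\widehat R_n(0)-R(0)|\le C\mathsf t_n(\delta)$ with probability at least $1-\delta$. A union bound proves the statement on $\overline\Delta_n$.\qed

\paragraph{Proof of the bound in Remark~\ref{rem:arfima}.} The proof of Lemma~\ref{lem:decay}, carried out with $L^2$ norms, gives $\E\dd^2\le C(1+\tau)^{-2\alpha}$. The first inequality in \eqref{holder} with $\beta=1/\log n$ then yields $b_j\le C\sqrt{P\log n}\,2^{j(1/2-\alpha)}$ for $2^j\le n$. Apply Proposition~\ref{prop:direct} with $J=\lfloor\log_2n\rfloor$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

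\paragraph{Part (i).} Let $h=\lfloor(n/\delta)^{1/(1+\alpha)}\rfloor\le n/2$. Let the $\xi_t$ be Bernoulli variables with mean $\pi=4\delta/n$, and put $Z_t=\max_{0\le l<h}\xi_{t-l}$. Then $\theta(\tau)=0$ for $\tau\ge h$. For $\tau<h$ we have $\theta(\tau)\le2\pi h\le8h^{-\alpha}\le8\tau^{-\alpha}$.

With probability at least $1-e^{-2\delta}>\delta$, we have $\xi_t=1$ for some $1\le t\le\lceil n/2\rceil$. On this event $\widehat R_n(H)\ge h/n$. On the other hand, $R(H)\le\pi h\le h/(2n)$. Hence $\Delta_n\ge h/(2n)\ge\frac14(n^\alpha\delta)^{-1/(1+\alpha)}$.

\paragraph{Part (ii).} For $h\in[n]$ put $d=\lceil12n/h\rceil$ and $\epsilon=d^{-1/2}\le\sqrt{h/n}$. Let $D_d=\{0,\epsilon e_1,\dots,\epsilon e_d\}$, where the $e_l$ are the standard basis vectors. Let $\xi_t=(U_t,\iota_t)$, with $U_t$ uniform on $[0,1]$ and an independent label $\iota_t$ uniform on $[d]$. Let $t^*$ be the time in $(t-h,t]$ at which $U$ is largest, and set $Z_t=\epsilon e_{\iota_{t^*}}$. Then $Z_t$ is uniform on $D_d\setminus\{0\}$ and $\theta(\tau)\le2\epsilon\mathbf 1_{\{\tau<h\}}$.

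For $S\subset[d]$, consider the one-dimensional reservoir $F_S(\x,z)=\sum_{l\in S}z_l$ with the identity readout, and let $H_S$ be its functional. On $D_d$ the map $F_S$ takes the values $0$ and $\epsilon$ and is $1$-Lipschitz, so Assumption~\ref{A:memory} holds. So does Assumption~\ref{A:rad}, because
\[
\E\max_S\Big|\sum_{i=1}^k\varepsilon_iH_S(\mathbf Z^i)\Big|
\le\epsilon\sum_{l=1}^d\E\Big|\sum_{i=1}^k\varepsilon_i\mathbf 1_{\{\mathbf Z_0^i=\epsilon e_l\}}\Big|
\le\epsilon d\sqrt{k/d}=\sqrt k .
\]

We can have $t^*\ne(t-1)^*$ only if the largest of $U_{t-h},\dots,U_t$ is the first or the last one. The expected number of labels seen in $Z_1,\dots,Z_n$ is therefore at most $1+2n/h\le d/4$. With probability at least $1/2$, the set $S$ of unseen labels has at least $d/2$ elements. For this set $\widehat R_n(H_S)=0$ and $R(H_S)\ge\epsilon/2$. Since $d\le13n/h$, we get $\Delta_n\ge\frac18\sqrt{h/n}$.

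For $h=\lceil\frac14\log_2n\rceil$ we have $\epsilon2^h\le2$, and hence $\theta(\tau)\le4\cdot2^{-\tau}$. For $h=\lfloor n^{1/(1+2\alpha)}\rfloor$ we have $\epsilon\le h^{-\alpha}$, and hence $\theta(\tau)\le2\tau^{-\alpha}$. These choices give the two stated thresholds.\qed

\end{document}
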